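\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{Planning with Local Policies:\\ Nearly Tight Guarantees for Collectible Rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent in a deterministic MDP must collect $n$ rewards and has an optimal option for each of them. A local policy chooses among these options using only the option values at states it has visited. Zahavy, Hasidim, Kaplan and Mansour showed that the best fraction of the optimal discounted return that such a policy can guarantee lies between $\Omega(n^{-2/3}/\log^2 n)$ and $O(n^{-1/2})$. We prove that it is $n^{-1/2}e^{-\Theta(\sqrt{\log n})}$, which improves both bounds. The guarantee is attained by a simple policy that runs a Metropolis walk at many distance scales. When the optimal return is $\Omega(n)$, the same policy obtains an $n^{-o(1)}$ fraction of it, compared with the previous $\Omega(n^{-1/2}/\log^2 n)$.
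\end{abstract}

\section{Introduction}

Knowing how to run each of several errands is different from knowing the order in which to run them. Hierarchical Reinforcement Learning (RL) separates these two kinds of knowledge. Options solve individual subtasks, and a policy over options decides which one to execute next \citep{sutton}. The separation is especially convenient when the reward is a sum of components, because an option can be trained for each component independently \citep{vanseijen}. If a fixed rule then chooses among the options by looking at their values, as in \citet{barreto}, the combined task needs no further learning. It is natural to ask how much return such a rule must give up.

\citet{zahavy} made this question precise for deterministic MDPs with $n$ collectible rewards. Planning in these MDPs is the Reward Discounted Traveling Salesman Problem (RD-TSP), which has a constant-factor approximation when the whole instance is known \citep{blum}. A \textbf{local policy}, however, learns the distances out of a state only by visiting it. Zahavy et al.\ showed that the Nearest Neighbor rule (NN) guarantees $\OPT/n$, and that no deterministic local policy improves on this by more than a constant factor. Their best stochastic policy, NN-RDFS, guarantees $\Omega(\OPT/(n^{2/3}\log^2 n))$ in general and $\Omega(\OPT/(\sqrt n\log^2 n))$ when $\OPT=\Omega(n)$. They also proved that no stochastic local policy guarantees more than $O(\OPT/\sqrt n)$. We know of no later improvement to these bounds.

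{\bf Our results:} We give a stochastic local policy, NN-MW, that guarantees
\[
\Omega\big(n^{-1/2}e^{-\frac34\sqrt{\ln n}}\big)\cdot\OPT
\]
on every instance and for every discount factor (Theorem~\ref{thm:mw}). When $\OPT=\Omega(n)$, it guarantees $\Omega(e^{-\frac32\sqrt{\ln n}})\cdot\OPT$. The power of $n$ is optimal in both cases.

We then show that a loss of $e^{\Theta(\sqrt{\log n})}$ in the general bound is unavoidable. For large $n$, no stochastic local policy guarantees more than
\[
n^{-1/2}e^{-\frac1{25}\sqrt{\ln n}}\cdot\OPT,
\]
even with unlimited memory and computation (Theorem~\ref{thm:imp}). In particular, a guarantee of $\OPT/(\sqrt n\,\mathrm{polylog}\,n)$ is impossible.

\section{Problem formulation}

We use the model of \citet{zahavy}. A deterministic MDP has an initial state $s_0$, a discount factor $\gamma\in(0,1)$, and a set $S$ of $n\ge2$ labeled states. Each state of $S$ holds a unit reward that can be collected once. The option $o_y$ follows a shortest path to $y\in S$, and its value at a state $x$ is $V_y(x)=\gamma^{d(x,y)}$. As in their RD-TSP formulation, the graph is undirected, so $d$ is a metric on $S\cup\{s_0\}$.

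\begin{definition}[RD-TSP]
An ordering $v_1,\dots,v_n$ of $S$ collects $v_i$ at time $\sum_{j=1}^{i}d(v_{j-1},v_j)$, where $v_0=s_0$. A reward collected at time $\tau$ is worth $\gamma^\tau$, and the value of the ordering is the total worth of its rewards. The largest value of an ordering is denoted by $\OPT$.
\end{definition}

\begin{definition}[Local policy]
A local policy chooses the next option, possibly at random, as a function of the current state $x$, the values $\{V_y(x)\}_{y\in S}$, and the history of its earlier observations and choices. The chosen option runs until it terminates.
\end{definition}

Thus the policy knows $n$ and $\gamma$, and it knows $d(x,y)$ for every visited $x$ and every $y\in S$.\footnote{In an MDP, an option may pass over another reward. That reward is then collected earlier and its option values enter the history, which does not harm our guarantee. This never happens in the instances of Section~\ref{sec:imp}.} The name of a policy also denotes its expected value. NN always moves to a closest uncollected reward. We write
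\[
d_{\min}=\min_{y\in S}d(s_0,y),\qquad \nu=\gamma^{d_{\min}}\le1,
\]
so that $\mathrm{NN}\ge\nu$.

\section{NN with a Multiscale Metropolis Walk (MW)}
\label{sec:mw}

In this section we multiply all distances by $\ln(1/\gamma)$, so a reward collected at time $\tau$ is worth $e^{-\tau}$. Let $N(x,r)=\{y\in S:d(x,y)\le r\}$. This ball includes rewards that have already been collected. Put
\[
J=\lfloor\log_3n\rfloor,\qquad r_j=\frac{3^j}{n}\quad(j\ge0),\qquad
p_j=\frac{3^{-j}}{\sum_{i=0}^J3^{-i}}\quad(0\le j\le J).
\]

Like the stochastic policies of \citet{zahavy}, Algorithm~\ref{alg:mw} tosses a coin to choose between NN and a search from a random reward. Our search, MW, moves a token over the rewards. It proposes steps at scale $r_j$ with probability proportional to $1/r_j$, so every scale receives the same travel budget. The Metropolis rule keeps the token uniformly distributed. The token exists only in memory, and the agent moves only to collect a new reward.

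\begin{algorithm}[ht]
\caption{NN-MW}
\label{alg:mw}
\begin{algorithmic}
\STATE With probability $1/2$, skip to the last line
\STATE Collect a uniformly random $x\in S$ and place the token on it
\LOOP
\STATE With probability $1/n$, leave the loop
\STATE Draw $j\in\{0,\dots,J\}$ with probability $p_j$, and draw $y$ uniformly from $N(x,2r_j)$
\STATE If $y$ is uncollected, execute $o_y$
\STATE With probability $\min\{1,|N(x,2r_j)|/|N(y,2r_j)|\}$, move the token: $x\leftarrow y$
\ENDLOOP
\STATE Collect all remaining rewards with NN
\end{algorithmic}
\end{algorithm}

Both balls in the acceptance test are centered at visited rewards, so the policy is local. The loop runs for $O(n)$ rounds in expectation, and each round takes $O(n)$ operations.

\begin{theorem}[NN-MW Performance]
\label{thm:mw}
There is a function $\Lambda=\Lambda(n)=O(e^{\frac32\sqrt{\ln n}})$ such that, for every instance with $n$ rewards and every $\gamma$,
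\begin{equation}\label{eq:main}
\text{\rm NN-MW}\ \ge\ \frac12\left(\nu+\frac{\OPT^2}{\nu\,n\Lambda}\right).
\end{equation}
Consequently,
\[
\frac{\text{\rm NN-MW}}{\OPT}\ge
\begin{cases}
\Omega\big(e^{-\frac32\sqrt{\ln n}}\big)&\text{if }\OPT=\Omega(n),\\[2pt]
\Omega\big(n^{-1/2}e^{-\frac34\sqrt{\ln n}}\big)&\text{on every instance.}
\end{cases}
\]
\end{theorem}

The analysis treats one reward at a time. Define the \emph{density} of $v\in S$ by
\[
\lambda(v)=\inf_{0<r\le1}\frac{|N(v,r)|}{r}\in[1,n].
\]
Step 1 shows that a valuable tour contains many dense rewards. Step 2 bounds the expected worth of a reward under MW by a sum of hitting probabilities over all starting points, including those off the optimal tour. Step 3 bounds this sum in terms of the density, and Step 4 combines the estimates.

\begin{proof}
\textbf{Step 1.} We use the covering argument behind the Hardy--Littlewood maximal inequality.

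\begin{lemma}\label{lem:dense}
$\displaystyle\sum_{v\in S}e^{-d(s_0,v)}\lambda(v)\ge\frac{\OPT^2}{52\,\nu}$.
\end{lemma}

\begin{proof}
Let $\tau_v$ be the time at which a fixed optimal tour collects $v$. Then $d_{\min}\le d(s_0,v)\le\tau_v$ and $d(u,v)\le|\tau_u-\tau_v|$. For each integer $i\ge0$, let $S_i=\{v:i\le\tau_v-d_{\min}<i+1\}$ and $k_i=|S_i|$.

Fix $i$, and call $v\in S_i$ sparse if $\lambda(v)<k_i/6$. For each sparse $v$, choose $\delta_v\in(0,1]$ with $|N(v,\delta_v)|<k_i\delta_v/6$. The interval $[\tau_v-\delta_v,\tau_v+\delta_v]$ contains the collection times of at most $k_i\delta_v/6$ rewards. Take a minimal subfamily of these intervals with the same union. By minimality, no point lies in three of its members. The union lies in an interval of length $3$, so $\sum2\delta_v\le6$ over the subfamily. The subfamily covers the collection times of all sparse rewards, and hence there are at most $k_i/2$ of them. It follows that $\sum_{v\in S_i}\lambda(v)\ge k_i^2/12$. Therefore
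\[
\sum_v e^{-d(s_0,v)}\lambda(v)\ge\frac{\nu}{12e}\sum_ie^{-i}k_i^2 .
\]
By the Cauchy--Schwarz inequality,
\[
\OPT^2\le\nu^2\Big(\sum_ie^{-i}k_i\Big)^2\le\frac{e\,\nu^2}{e-1}\sum_ie^{-i}k_i^2 .
\]
The lemma follows because $12e^2/(e-1)<52$.
\end{proof}

\textbf{Step 2.} Let $P_j$ be the transition matrix of the token in a round that uses scale $j$. For $x\ne y$,
\[
P_j(x,y)=\frac{\one[d(x,y)\le2r_j]}{\max\{|N(x,2r_j)|,|N(y,2r_j)|\}},
\]
so $P_j$ is symmetric. Define
\[
q_j=\Big(1-\frac1n\Big)p_je^{-4r_j},\qquad Q=\sum_{j=0}^Jq_jP_j,\qquad \kappa=1-\sum_{j=0}^Jq_j .
\]
Every row and column of $Q$ sums to $1-\kappa$. Since $\frac23 3^{-j}\le p_j\le3^{-j}$ and $r_j\le1$ for $j\le J$,
\begin{equation}\label{eq:q}
q_j\ge\frac{3^{-j}}{3e^4},\qquad
\kappa\le\frac1n+4\sum_{j=0}^Jp_jr_j\le\frac{5(J+1)}n .
\end{equation}

Fix $v\in S$. If the token first reaches $v$ after rounds with scales $j_1,\dots,j_s$, let $Y=\exp(-4\sum_{i=1}^sr_{j_i})$. If the loop ends before the token reaches $v$, let $Y=0$. Let $h(u)$ be the expectation of $Y$ when the token starts at $u$, and put
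\[
H=\sum_{u\in S}h(u),\qquad
\mathcal E_j=\frac{q_j}2\sum_{x,y\in S}P_j(x,y)\big(h(x)-h(y)\big)^2 .
\]

\begin{lemma}\label{lem:energy}
The expected worth of $v$ under MW is at least $e^{-d(s_0,v)}H/n$. Moreover, $\sum_j\mathcal E_j\le\kappa H$.
\end{lemma}

\begin{proof}
Suppose that the token starts at $u$ and reaches $v$. Among the rounds up to that point, let $R_+$ and $R_-$ be the sums of $r_j$ over the accepted and the rejected proposals. Consider the route that goes from $s_0$ to $u$, follows each accepted proposal, and makes a round trip for each rejected one. The agent follows a shortcut of this route, so it collects $v$ by time $d(s_0,u)+2R_++4R_-$. The accepted proposals lead from $u$ to $v$, so $d(s_0,u)\le d(s_0,v)+2R_+$. The worth of $v$ is therefore at least $e^{-d(s_0,v)}Y$. Averaging over $u$ proves the first claim.

We have $h(v)=1$, and conditioning on the first round gives $h(u)=(Qh)(u)$ for $u\ne v$. Thus $g=(I-Q)h$ vanishes outside $v$, and
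\[
\kappa H=\sum_ug(u)=g(v)=\langle h,(I-Q)h\rangle=\kappa\sum_uh(u)^2+\sum_j\mathcal E_j .
\]
The last equality uses the symmetry of $Q$. This proves the second claim.
\end{proof}

\textbf{Step 3.} Put $\mu=\lceil\sqrt{2\log_3n}\,\rceil$ and $K=3^{1+\sqrt{2\log_3n}}$.

\begin{lemma}\label{lem:hit}
$\displaystyle H\ge\frac{\lambda(v)}{120e^4(J+1)^2K}$.
\end{lemma}

\begin{proof}
Write $\lambda=\lambda(v)$. Let $N_{-1}=\{v\}$ and $N_j=N(v,r_j)$ for $0\le j\le J+1$. Let $b_j=|N_j|$, and let $a_j$ be the average of $h$ over $N_j$. Then $a_{-1}=1$ and
\begin{equation}\label{eq:b}
b_i\ge\lambda3^i/n\qquad(-1\le i\le J),
\end{equation}
where the case $i=-1$ uses $\lambda\le n$.

Let $-1\le i<j\le J$, and take distinct $x\in N_i$ and $y\in N_j$. Then $d(x,y)\le2r_j$, and both $N(x,2r_j)$ and $N(y,2r_j)$ lie in $N_{j+1}$. Hence $P_j(x,y)\ge1/b_{j+1}$. Jensen's inequality, \eqref{eq:q} and \eqref{eq:b} give
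\begin{align}
(a_i-a_j)^2&\le\frac1{b_ib_j}\sum_{x\in N_i,\,y\in N_j}\big(h(x)-h(y)\big)^2
\le\frac{2b_{j+1}}{q_jb_ib_j}\,\mathcal E_j\notag\\
&\le\frac{6e^4n}{\lambda}\cdot3^{j-i}\frac{b_{j+1}}{b_j}\cdot\mathcal E_j .\label{eq:avg}
\end{align}

We apply this only at scales where the balls grow slowly. If $i+\mu\le J$, then
\[
\prod_{j=i+1}^{i+\mu}3^{j-i}\frac{b_{j+1}}{b_j}\le3^{\mu(\mu+1)/2}\,n,
\]
so some factor is at most $3^{(\mu+1)/2}n^{1/\mu}\le K$. Start with $i=-1$ and, as long as $i+\mu\le J$, replace $i$ by the index $j$ of such a factor. After at most $J+1$ replacements we reach an index $i^*$ with $J+1-\mu\le i^*\le J$. By \eqref{eq:b}, $b_{i^*}\ge\lambda3^{-\mu}\ge\lambda/K$.

If $a_{i^*}\ge1/2$, then $H\ge a_{i^*}b_{i^*}\ge\lambda/(2K)$ and we are done. Otherwise, write $a_{-1}-a_{i^*}$ as a telescoping sum along the chosen indices. Cauchy--Schwarz, \eqref{eq:avg}, Lemma~\ref{lem:energy} and \eqref{eq:q} yield
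\[
\frac14\le(J+1)\,\frac{6e^4nK}{\lambda}\sum_j\mathcal E_j\le\frac{30e^4(J+1)^2K}{\lambda}\,H .\qedhere
\]
\end{proof}

\textbf{Step 4.} Let $\Lambda=52\cdot120e^4(J+1)^2K$. Since $K=3e^{\sqrt{2\ln3\,\ln n}}$ and $\sqrt{2\ln3}<3/2$, we have $\Lambda=O(e^{\frac32\sqrt{\ln n}})$. Summing the bounds of Lemmas~\ref{lem:energy} and~\ref{lem:hit} over $v$ and applying Lemma~\ref{lem:dense} gives $\mathrm{MW}\ge\OPT^2/(\nu n\Lambda)$. Together with $\mathrm{NN}\ge\nu$, this proves \eqref{eq:main}.

By the inequality of arithmetic and geometric means, the right side of \eqref{eq:main} is at least $\OPT/\sqrt{n\Lambda}$. Since $\nu\le1$, it is also at least $\OPT^2/(2n\Lambda)$, which is $\Omega(\OPT/\Lambda)$ when $\OPT=\Omega(n)$.
\end{proof}

\section{A Matching Impossibility Result}
\label{sec:imp}

The factor $K$ in Lemma~\ref{lem:hit} pays for balls that grow quickly over many consecutive scales. A more elaborate policy might hope to avoid it by comparing the distances seen from several states. The next theorem shows that every local policy suffers a loss of this form.

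\begin{theorem}[Impossibility below $n^{-1/2}$]
\label{thm:imp}
For every sufficiently large $n$ there is a discount factor $\gamma$ such that every stochastic local policy S-Local has an MDP with $n$ rewards on which
\[
\frac{\text{\rm S-Local}}{\OPT}\le n^{-1/2}e^{-\frac1{25}\sqrt{\ln n}} .
\]
\end{theorem}

As in the star construction of \citet{zahavy}, all rewards are equally far from $s_0$, and a small random subset of them is valuable. We divide this subset into $t$ clumps and surround it with levels of rewards whose sizes and distances grow geometrically. The optimal tour visits $\Omega(t/\log n)$ clumps at a constant discount. A local policy has time for $t$ attempts to find a clump. However, every move toward the clumps looks the same as many moves that make no progress, and all $t$ attempts together turn out to be hardly better than one.

\begin{proof}
\textbf{Step 1.} We construct a random instance. Put
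\begin{gather*}
m=\Big\lfloor\sqrt{\tfrac1{20}\ln n}\Big\rfloor,\qquad t=\big\lceil(3/2)^{m-1}\big\rceil,\qquad \chi=4t,\qquad\beta=12m\chi t,\\
M=\sqrt{n/t},\qquad L_i=n2^m(3/2)^i\quad(i\in\mathbb Z),\qquad\gamma=n^{-1/L_{m-1}} .
\end{gather*}
Each reward independently receives a \emph{type} from the table below, with probability equal to the weight of the type divided by $M$. The weight of a family is divided equally among its types. The indices $c,a\in\{1,\dots,\chi\}$ are called \emph{colors}.

\begin{center}
\begin{tabular}{llll}
\hline
Family&Types&Level&Weight of the family\\\hline
treasures $T$&$T(b)$, $1\le b\le t$&$0$&$1$\\
plain rewards $W_i$, $0\le i<m$&$W_i(c)$&$i$&$\beta^{12i+2}$\\
gates $G_i$, $1\le i\le m$&$G_i(c,a)$&$i$&$\beta^{12i-7}$\\
decoys $Z_i$, $1\le i\le m$&$Z_i(c,a)$&$i$&$\beta^{12i-5}$\\
plain rewards $W_m$&$W_m(c)$&$m$&the remainder of $M$\\\hline
\end{tabular}
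\end{center}

For large $n$,
\[
\ln\big(2\beta^{12m+2}\sqrt t\,\big)=24\ln(3/2)\,m^2+O(m\log m)\le0.49\ln n .
\]
Thus $M\ge2\beta^{12m+2}$, and the weight of $W_m$ is at least $\beta^{12m+2}$.

We use the following terms both for types and for the rewards that have them.
\begin{itemize}
\item A \emph{clump} consists of the rewards of one type $T(b)$.
\item The \emph{room} $(i,c)$ consists of $W_i(c)$ and all gates $G_i(c,\cdot)$.
\item The \emph{door} $(i,c,a)$ consists of $G_i(c,a)$ and $Z_i(c,a)$. Its level is $i$, and its \emph{target} is the room $(i-1,a)$.
\item A gate is \emph{linked} to the decoys of its door and to all members of that door's target. Links are symmetric, and there are no other links.
\end{itemize}
For distinct rewards $x,y$, let $i$ be the larger of their levels, and set
\[
d(x,y)=\begin{cases}1&\text{if $x,y$ are in the same clump},\\ L_{i-1}&\text{if $x,y$ are linked},\\ L_i&\text{otherwise},\end{cases}
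\qquad\qquad d(s_0,x)=L_m .
\]

\begin{lemma}\label{lem:metric}
For all distinct $x,y,z\in S\cup\{s_0\}$, we have $d(x,y)<d(x,z)+d(z,y)$.
\end{lemma}

\begin{proof}
All distances are positive and at most $L_m$, which settles the triples containing $s_0$. If $z$ shares a clump with $x$, then $d(x,y)=d(z,y)$. The case where $z$ shares a clump with $y$ is symmetric. Otherwise, assume that $x$ has level $i$ and $y$ has level at most $i$, so $d(x,y)\le L_i$. If $x$ and $z$ are not linked, then $d(x,z)\ge L_i$. If they are linked, then $z$ has level at least $i-1$, and $d(x,z)+d(z,y)\ge L_{i-1}+L_{i-2}=\frac{10}9L_i$.
\end{proof}

The distances are integers, so joining each pair $x,y$ by its own path of $d(x,y)$ unit steps gives a deterministic MDP. By Lemma~\ref{lem:metric}, each option follows the direct path. The option values along that path are determined by the values at its ends, so they reveal nothing more.

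\medskip
\textbf{Step 2.} We describe what the policy can learn. Following \citet{yao}, we fix its random bits and average over the instance. We also tell it the type of every reward that it visits. Returning to a collected reward gives no information and saves no time, so we may assume that every move collects a new reward. We call such a move a \emph{pick}.

The \emph{profile} of a type is the list of distances that an unvisited reward of that type would have to the visited rewards. Types with equal profiles are \emph{twins}. A history specifies the type of each visited reward and the profile of each unvisited one, and it imposes no other constraint. By independence, we obtain the following rule.
\begin{quote}
Given the history, the type of the next pick lies in one class of twins, chosen by the policy. Within this class it is distributed in proportion to weight.
\end{quote}

A color is \emph{fresh} if it appears in the type of no visited reward. Each type has at most two colors, so at least half of the colors are fresh as long as at most $t$ rewards other than treasures have been visited. A door is \emph{open} if it contains a visited reward, and \emph{closed} otherwise. A type is \emph{blank} if, for every $i$, its distance to each visited reward of level $i$ is $L_i$. The blank types form one class of twins.

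\begin{lemma}\label{lem:twins}
Suppose that at most $t$ picks have been made, that none was a treasure, and that all had level at least $\ell$, where $\ell<m$.
\begin{enumerate}
\item[(a)] Fix $j\ge1$, and consider the closed doors of level $j$ whose targets contain no visited reward. The next pick is a gate of one of these doors with probability at most $\beta^{-9}$. It opens one of them with probability at most $3\beta^{-7}$.
\item[(b)] A type of level at most $\ell$ is blank unless it belongs to an open door or to the target of an open door. The blank types have total weight at least $\beta^{12\ell+2}/2$.
\item[(c)] If all visited rewards of level $\ell$ have type $W_\ell(a)$ for a single color $a$, then the blank types have total weight at least $\beta^{12\ell+5}/(2\chi)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $(j,c,a)$ be one of these doors. The only visited rewards linked to $G_j(c,a)$ are the gates whose target is the room $(j,c)$. Hence $G_j(c,a)$ is a twin of $W_j(c)$. For each $c$, the types $G_j(c,\cdot)$ together weigh at most $\beta^{-9}$ times as much as $W_j(c)$, which proves the first bound. The type $Z_j(c,a)$ is linked to no visited reward, so it is a twin of $W_j(c')$ for every fresh $c'$. The probability of picking such a decoy is therefore at most $\beta^{12j-5}/(\beta^{12j+2}/2)=2\beta^{-7}$.

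(b) Suppose that a type of level at most $\ell$ is linked to a visited reward $x$. Since $x$ has level at least $\ell$, it is not in the target of a door of level at most $\ell$. So either the type belongs to the same door as $x$, or $x$ is a gate and the type belongs to the target of its door. A type of level at most $\ell$ with no link to a visited reward is blank. This includes $W_\ell(c)$ for every fresh $c$.

(c) Let $c$ be fresh. The type $G_{\ell+1}(c,a)$ is linked to every visited reward of level $\ell$, so its distance to them is $L_\ell$. Its links to rewards of higher level go to the types $Z_{\ell+1}(c,a)$ and $G_{\ell+2}(\cdot,c)$, which are unvisited because $c$ is fresh. Hence it is blank. There are at least $\chi/2$ such types, each of weight $\beta^{12\ell+5}/\chi^2$.
\end{proof}

\textbf{Step 3.} We bound the probability of finding a treasure. Let $F$ be the event that the first pick has level less than $m$.

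\begin{lemma}\label{lem:find}
The probability that $F$ occurs and one of the first $t$ picks is a treasure is at most $3em/M$.
\end{lemma}

\begin{proof}
Call a room \emph{active} if it contains a visited reward or is the target of an open door. For $0\le\ell<m$ we define the conditions below, omitting $C_0$. Each of them requires that no treasure and no reward of level less than $\ell$ has been visited.
\begin{center}
\begin{tabular}{lll}
\hline
Condition&Further requirement at level $\ell$&Rank\\\hline
$A_\ell$&no door is open and at most one room is active&$12\ell+3$\\
$B_\ell$&no door is open&$12\ell+1$\\
$C_\ell$&at most one door is open&$12\ell-5$\\\hline
\end{tabular}
\end{center}
On $F$, let $\rho$ be the largest rank of a condition that currently holds, and let $\rho=0$ once a treasure has been visited. This is well defined because $B_0$ holds until then. A condition that fails never holds again, so $\rho$ cannot increase. Let $\Delta$ be its decrease at the next pick. We claim that, after any history in $F$ with fewer than $t$ picks,
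\begin{equation}\label{eq:drift}
\E\big[\beta^{\Delta}\mid\text{history}\big]\le1+1/t .
\end{equation}

This is trivial if $\rho=0$. Otherwise, we cover the picks with $\Delta>0$ by at most $4m$ groups. For each group, we show that its probability times its largest value of $\beta^\Delta$ is at most $3\chi/\beta$. Since $4m\cdot3\chi/\beta=1/t$, this proves \eqref{eq:drift}.

In each case, the last item below consists of blank types. We split it into one group per family, and write $\beta^f$ for the weight of that family. After a pick from such a group, the new rank is at least $f-1$. Indeed, a treasure gives rank $0=f$; a gate or decoy of level $j$ opens the first door of that level and leaves $C_j$ true, with rank $12j-5\ge f$; and a plain reward of level $j$ leaves $B_j$ true, with rank $f-1$.

\smallskip
\emph{Case A: $\rho=12\ell+3$.} Exactly one room $(\ell,a)$ is active. This follows from the failure of $C_{\ell+1}$ if $\ell<m-1$, and from $F$ if $\ell=m-1$. Only the following picks violate $A_\ell$.
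\begin{itemize}
\item The pick opens a door of level $\ell+1$ with a different target. By Lemma~\ref{lem:twins}(a), the probability is at most $3\beta^{-7}$. Condition $B_\ell$ still holds, so $\Delta\le2$.
\item The pick is a gate in the room $(\ell,a)$. By Lemma~\ref{lem:twins}(a), the probability is at most $\beta^{-9}$. Condition $C_\ell$ still holds, so $\Delta\le8$.
\item The pick has level at most $\ell$ and lies outside the room $(\ell,a)$. Its type is blank by Lemma~\ref{lem:twins}(b). By part (c), each family has probability at most $2\chi\beta^{f-\rho-2}$. Also $\Delta\le\rho-f+1$.
\end{itemize}

\emph{Case B: $\rho=12\ell+1$.} Only the following picks violate $B_\ell$.
\begin{itemize}
\item The pick opens a door of level $\ell$. By Lemma~\ref{lem:twins}(a), the probability is at most $3\beta^{-7}$. Condition $C_\ell$ still holds, so $\Delta\le6$.
\item The pick is a treasure or has level less than $\ell$. By Lemma~\ref{lem:twins}(b), its type is blank and each family has probability at most $2\beta^{f-\rho-1}$. Here a plain reward of level $j<\ell$ even leaves $A_j$ true, because no door of level at most $\ell$ is open. Hence $\Delta\le\rho-f$ for every family.
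\end{itemize}

\emph{Case C: $\rho=12\ell-5$.} Exactly one door $(\ell,c,a)$ of level $\ell$ is open. Every type in its target $(\ell-1,a)$ is a twin of $Z_\ell(c,a)$. Indeed, all visited rewards have level at least $\ell$, and the visited rewards linked to either type are exactly those of type $G_\ell(c,a)$. The weight of $Z_\ell(c,a)$ is $\beta^{12\ell-5}/\chi^2$. Only the following picks violate $C_\ell$.
\begin{itemize}
\item The pick opens another door of level $\ell$. By Lemma~\ref{lem:twins}(a), the probability is at most $3\beta^{-7}$. Condition $B_{\ell-1}$ still holds, so $\Delta\le6$.
\item The pick has type $W_{\ell-1}(a)$, whose weight is $\beta^{12\ell-10}/\chi$. The probability is at most $\chi\beta^{-5}$. Condition $A_{\ell-1}$ still holds, so $\Delta\le4$.
\item The pick is a gate in the room $(\ell-1,a)$, which requires $\ell\ge2$. These gates have total weight $\beta^{12\ell-19}/\chi$, so the probability is at most $\chi\beta^{-14}$. Condition $C_{\ell-1}$ still holds, so $\Delta\le12$.
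\item The pick has level less than $\ell$ and lies outside the room $(\ell-1,a)$. By Lemma~\ref{lem:twins}(b), its type is blank and each family has probability at most $2\beta^{f-\rho-7}$. Also $\Delta\le\rho-f+1$.
\end{itemize}
There are $3m-1$ families of level less than $m$, so each case has at most $3m+2\le4m$ groups. This proves \eqref{eq:drift}.

Let $\Phi_s$ be the value of $\one_F\,\beta^{-\rho}$ after $s$ picks. The observations at $s_0$ do not depend on the types, so the first pick lies in a given family of weight $\beta^f$ with probability $\beta^f/M$. If that family has level $j<m$, then $\rho\ge f$ after this pick: a plain reward leaves $A_j$ true, a gate or decoy leaves $C_j$ true, and $f=0$ for a treasure. Thus $\E\Phi_1\le3m/M$, and \eqref{eq:drift} gives $\E\Phi_t\le3em/M$. On the event in the lemma, $\Phi_t=1$.
\end{proof}

\textbf{Step 4.} We compare the policy with $\OPT$. Each clump has binomial size with mean $n/(Mt)=M$. Call the instance \emph{balanced} if all clump sizes lie in $[M/2,2M]$. By the Chernoff bound, this has probability at least $1-2te^{-M/8}\ge1/2$. From now on we measure time from the first pick, which divides all values by $\gamma^{L_m}$.

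In a balanced instance, any $k\le t$ clumps can be collected within time $2kL_0$, because $2M\le L_0$. Take $k=\lfloor L_{m-1}/(L_0\ln n)\rfloor=\Theta(t/\ln n)$. Then $\gamma^{2kL_0}\ge e^{-2}$, so
\begin{equation}\label{eq:opt}
\OPT\ge e^{-2}kM/2=\Omega\big(\sqrt{nt}/\ln n\big).
\end{equation}

Call a pick a \emph{probe} unless it lies in a clump that was already visited. The history determines whether the next pick is a probe, since the other picks are exactly those at distance $1$ from a visited reward. All picks up to and including the first treasure are probes. Let $U$ be the number of treasures among the first $t$ probes. Before each of these probes, the type of every unvisited clump is a twin of $W_0(c)$ for all fresh $c$. So each of them is a treasure with conditional probability at most $2\beta^{-2}$. Applying this to the probes that follow the first treasure, and using Lemma~\ref{lem:find}, we get
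\[
\E[\one_FU]\le\frac{3em}M\big(1+2t\beta^{-2}\big)\le\frac{6em}M .
\]

Rewards collected at time $L_{m-1}$ or later are worth at most $n\gamma^{L_{m-1}}=1$ in total. If $F$ fails, only the first pick occurs earlier, because every move from level $m$ has length at least $L_{m-1}$. If $F$ holds, at most $\lceil L_{m-1}/L_0\rceil=t$ probes occur earlier, because each probe after the first takes time at least $L_0$. Every other pick before time $L_{m-1}$ lies in a clump found by one of these probes. On a balanced instance, the value of the policy is therefore at most $2+\one_F(t+2MU)$. Since $\Pr[F]\le3m\beta^{-12}\le1/t$,
\[
\E\big[\one_{\text{balanced}}\cdot\text{value}\big]\le3+12em .
\]

This bound holds for every choice of the policy's random bits, and hence also on average over them. So some balanced instance has $\text{S-Local}\le6+24em$. By \eqref{eq:opt}, on that instance
\[
\frac{\text{S-Local}}{\OPT}=O\Big(\frac{m\ln n}{\sqrt{nt}}\Big).
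\]
Finally, $\ln\sqrt t=\frac{\ln(3/2)}{2\sqrt{20}}\sqrt{\ln n}-O(1)$ and $\frac{\ln(3/2)}{2\sqrt{20}}>0.045>\frac1{25}$. The theorem follows for large $n$.
\end{proof}

\section{Related work}

{\bf Local policies.} The closest work is that of \citet{zahavy}, an earlier version of which is \citet{zahavy18}. We take from it the model, the device of mixing NN with a search from a random reward, and the idea of hiding a valuable set among rewards that are equally far from the start. Their NN-RDFS policy searches at one distance threshold. If the optimal tour has $k$ rewards in a short segment, their analysis counts the $k$ starting points on that segment and credits each with about $\sqrt k$ rewards. Lemmas~\ref{lem:dense}--\ref{lem:hit} count all starting points and raise the total from $k^{3/2}$ to $k^2/n^{o(1)}$. With full information, constant-factor approximations for the RD-TSP were given by \citet{blum} and \citet{farbstein}.

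{\bf Random walks.} The acceptance rule in MW is due to \citet{metropolis} and \citet{hastings}. \citet{nonaka} and \citet{kosowski} used it to explore graphs with local degree information, and Kosowski's bounds on short Metropolis walks are close in purpose to Lemma~\ref{lem:hit}. Drawing steps from many distance scales is familiar from small-world models \citep{kleinberg}. The identity in Lemma~\ref{lem:energy} is the standard relation between hitting probabilities and Dirichlet energy \citep{lyons}, and the choice of slowly growing scales is a variant of ball growing \citep{awerbuch}.

{\bf Online graph exploration.} In the problem of \citet{kp}, an agent must visit all vertices of an unknown graph while minimizing its travel. \citet{baligacs} recently gave a constant-competitive algorithm. That objective concerns the length of the complete tour. The discounted return can depend almost entirely on a short prefix of the tour, so their guarantee does not transfer to our setting.

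\section{Conclusions}

The best worst-case ratio of a stochastic local policy is $n^{-1/2}e^{-\Theta(\sqrt{\log n})}$, and a mixture of NN with a multiscale Metropolis walk attains this rate. Two finer questions remain open. Our bounds place the coefficient of $\sqrt{\ln n}$ between $1/25$ and $3/4$ but do not determine it. Also, the hard instances of Section~\ref{sec:imp} have $\OPT=o(n)$, so a constant or polylogarithmic approximation may still be possible when $\OPT=\Omega(n)$.

\end{document}
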